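# A horizon-robust solver of optimal complexity for nonlocal diffusion and peridynamics with sharply truncated kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a finite element solver of optimal complexity for nonlocal diffusion and linear bond-based peridynamics with homogeneous volume constraints on Lipschitz polyhedra in $\mathbb R^d$, $d\ge2$. The kernel is translation invariant and may jump to zero at the horizon $\delta$. It is otherwise smooth, apart from a singularity of order at most $|z|^{-d/2}$ at the origin. Suppose that the solution and the load can be approximated at a rate $N^{-r}$ on bisection meshes with $N$ elements, where $r<s_*=(d+1)/(2(d-1))$. Then the solver reaches energy error $\varepsilon$ in $O(\varepsilon^{-1/r})$ operations, with no logarithmic factor and no further dependence on $\delta$. The count includes assembly, with local load integrals and element-pair integrals taken at unit cost. We show that the latter have closed forms for the usual kernels in two and three dimensions. For fixed $\delta$, we also prove that the solution inherits from the load every rate $r<s_*$ allowed by the polynomial degree, and that this bound cannot be raised. In particular, every $H^2$ load can then be solved to $L^2$ accuracy $\varepsilon$ in $O(\varepsilon^{-d/2})$ operations.

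## 1. Introduction

Peridynamics [2] and nonlocal diffusion [3] replace derivatives by integrals over a ball whose radius $\delta$ is called the horizon. Their solutions may be discontinuous, and the kernels most often used are cut off abruptly at the boundary of the ball. On a quasi-uniform mesh of size $h<\delta$, each unknown is coupled to about $(\delta/h)^d$ others, and the stiffness matrix can be badly conditioned.

Lu, Nie, Zhang and Zhang [1] recently resolved the conditioning problem for integrable scalar kernels on quasi-uniform meshes. They proved that a local Poisson solver plus $\delta^2$ times a scaled inverse mass matrix is a preconditioner robust in $h$ and $\delta$. For fixed $\delta$, however, assembly and each iteration still take order $N^2$ operations for $N$ unknowns. The fast Fourier transform lowers this cost on uniform grids; see [4, 6]. Multipole and hierarchical matrix methods are obstructed by the jump of the kernel [4, Section 12.1]. Tian and Engquist [5] designed a tree algorithm for this jump, with cost $O(N^{2-1/d})$ per product when $d\ge2$.

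For locally refined meshes, a posteriori estimates and a convergent adaptive algorithm were given in [7, 8]. Robust multigrid on such meshes is available for the fractional Laplacian [9], where the total cost is left aside because it requires matrix compression. Adaptive solvers with optimal *total work* are known for elliptic equations and boundary integral equations [10, 11, 13], whose kernels are smooth off the diagonal. To our knowledge, no such solver is known for a kernel that jumps on a sphere, even for one fixed horizon.

We construct one, and its constants are independent of $\delta$. The main observation is that the curvature of the sphere compensates for the jump. Take $\delta=1$. Resolving the image of one element down to scale $\eta$ takes about $\eta^{-(d-1)}$ simplices, while the error in operator norm is only about $\eta^{(d+1)/2}$. This suggests the critical rate
$$
s_*=\frac{d+1}{2(d-1)}. \tag{1.1}
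$$
In every dimension, $s_*$ exceeds the $L^2$ rate $2/d$ of linear elements. It also agrees formally with the loss of derivatives for Fourier integral operators [21], although we do not use that theory.

Our results, for the kernels of Section 2.1, are as follows.

(i) For every $\sigma<s_*$, the convolution with the kernel can be approximated within $\alpha$ in operator norm at a cost of $O(\alpha^{-1/\sigma})$ element-pair integrals per basis function (Theorem 3.4).

(ii) Combining this with the preconditioner of [1], we obtain an adaptive solver whose total work matches every approximation rate $r<s_*$ of the solution and the load, uniformly in $\delta$ (Theorem 2.2). Local integrals are counted at unit cost.

(iii) For fixed $\delta$, no assumption on the solution is needed. It inherits the rate $r$ of the load if $r<s_*$ and $r\le(p+1)/d$, where $p$ is the polynomial degree. For the constant kernel, the corresponding estimate fails for every $r>s_*$ and every $p$ (Theorem 2.3).

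(iv) For $d=2,3$ and the usual kernels, each element-pair integral over the exact ball takes boundedly many elementary operations (Proposition 4.1).

For comparison, fix $\delta$. The method of [1], which admits rougher kernels, gives $L^2$ error $O(h^2)$ when the solution lies in $H^2\cap H_0^1$. Accuracy $\varepsilon$ then corresponds to a matrix with order $\varepsilon^{-d}$ nonzero entries. We need $O(\varepsilon^{-d/2})$ operations and assume only that the load lies in $H^2$.

Section 2 states the problem and the main theorems. Sections 3 and 4 contain the continuous and the discrete estimates. The main theorems are proved in Sections 5 and 6, and Section 7 gives conclusions.

## 2. Nonlocal finite element formulation and optimal solver

### 2.1. Nonlocal problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain, and let $0<\delta\le\operatorname{diam}\Omega$. Functions take values in $\mathbb R^m$ and are extended by zero outside $\Omega$. We write $\|\cdot\|_D$ for the $L^2(D)$ norm, $\|\cdot\|=\|\cdot\|_\Omega$, and $B_r(x)$ for an open ball, with $B_r=B_r(0)$.

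The kernel $\rho$ takes values in the symmetric $m\times m$ matrices, vanishes outside $B_1$, and satisfies
$$
\rho(z)=\rho(-z)\succeq0,\qquad \mu:=2\int_{B_1}\rho(z)\,dz\succ0. \tag{2.1}
$$
On $B_1\setminus\{0\}$ it is the restriction of a function in $C^\infty(\mathbb R^d\setminus\{0\})$, and
$$
|\nabla^k\rho(z)|\le C_k|z|^{-d/2-k},\qquad 0<|z|<1,\quad k\ge0. \tag{2.2}
$$
Examples are the scalar kernels $1$, $1-|z|$, $|z|^{-1}$ and the peridynamic kernel $zz^T/|z|^3$.

Given $f\in L^2(\Omega)$, we seek $u\in L^2(\Omega)$ with
$$
Au:=\delta^{-2}(\mu u-Ku)=f\quad\text{in }\Omega,\qquad
Ku(x)=2\delta^{-d}\int\rho\Big(\frac{y-x}{\delta}\Big)u(y)\,dy. \tag{2.3}
$$
Since $\rho$ is even, $Av(x)=0$ whenever $v$ is affine on $B_\delta(x)$. The energy norm and its dual are
$$
\|v\|_a=(Av,v)^{1/2},\qquad \|r\|_*=\sup_{\|v\|_a\le1}(r,v).
$$
Lemma 3.1 shows that (2.3) is well posed.

### 2.2. Finite element discretization

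Let $\mathcal T_0$ be a conforming simplicial mesh of $\Omega$ that satisfies the matching condition for bisection in [14]. A *partition* is obtained from $\mathcal T_0$ by finitely many bisections. A *mesh* is a conforming partition. A simplex of generation $g$ has *size* $h_T=h_02^{-g/d}$, where $h_0\ge\operatorname{diam}\Omega$ is fixed so that $\operatorname{diam}T\le h_T$ for all $T$.

Let $\mathcal C$ be the first generation of size at most $\delta/4$. Its members, called *cells*, have size at least $\delta/8$. Cells and their descendants are *fine*, and all other simplices are *coarse*. The algorithm creates cells only where it needs them.

Let $S(\mathcal T)\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions on a mesh $\mathcal T$. Set
$$
X^k(\mathcal T)=S(\mathcal T)+\{W:\ W|_T\in\mathbb P_k\text{ on fine }T\in\mathcal T,\ \ W|_T=0\text{ on coarse }T\in\mathcal T\}.
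$$
These spaces increase under refinement. They contain the space used in [1], and they allow jumps wherever the mesh resolves the horizon.

Fix a degree $p\ge1$. Let $\Pi_T^k$ be the $L^2(T)$ projection onto $\mathbb P_k$, and define
$$
\operatorname{osc}(T)=(h_T+\delta)\|f-\Pi_T^pf\|_T,\qquad \operatorname{osc}(\mathcal T)^2=\sum_{T\in\mathcal T}\operatorname{osc}(T)^2 .
$$
The smallest numbers of elements that suffice for accuracy $t$ are
$$
N_u(t)=\min\Big\{\#\mathcal T:\min_{U\in X^p(\mathcal T)}\|u-U\|_a\le t\Big\},\qquad
N_f(t)=\min\{\#\mathcal T:\operatorname{osc}(\mathcal T)\le t\}.
$$
We put $N=N_u+N_f$.

We use four standard tools. Unless stated otherwise, constants in $\lesssim$, $\simeq$ and $O(\cdot)$ are independent of $\delta$, $f$, the meshes and the tolerances.

**(T1) Bisection** [11, 14]. Up to translation and dilation, only finitely many simplices occur, and each generation is a mesh. Every partition $\mathcal P$ has a conforming refinement, its *completion*, with $O(\#\mathcal P)$ elements. It is computed in $O(\#\mathcal P)$ operations.

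**(T2) Tree approximation** [12]. Let $e\ge0$ be defined on the elements of a partition $\mathcal P_0$ and their descendants. Assume $e(T_1)+e(T_2)\le e(T)$ for the children $T_1,T_2$ of $T$, and write $e(\mathcal P)=\sum_{T\in\mathcal P}e(T)$. For a tolerance $\tau$, the Binev–DeVore algorithm returns a refinement $\mathcal P$ of $\mathcal P_0$ with $e(\mathcal P)\le\tau^2$. It satisfies $\#\mathcal P\lesssim\#\mathcal P'$ for every refinement $\mathcal P'$ with $e(\mathcal P')\le c_0\tau^2$, provided one exists; $c_0>0$ is an absolute constant. It uses $O(\#\mathcal P)$ evaluations of $e$ and, with binary binning, $O(\#\mathcal P+\log(2+e(\mathcal P_0)/\tau^2))$ further operations.

**(T3) Local solver** [15]. Set $\|r\|_{S(\mathcal T)'}=\sup\{(r,V):V\in S(\mathcal T),\ \|\nabla V\|\le1\}$. There is a symmetric linear map $G_{\mathcal T}$ into $S(\mathcal T)$ with
$$
(r,G_{\mathcal T}r)\simeq\|r\|_{S(\mathcal T)'}^2\simeq\|\nabla G_{\mathcal T}r\|^2 .
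$$
Given the nodal moments of $r$, it is applied in $O(\#\mathcal T)$ operations.

**(T4) Nodal averaging** [16, 17]. Define $J_{\mathcal T}v\in S(\mathcal T)$ at each interior vertex by averaging the adjacent polynomials $\Pi^1_Tv$. Then $J_{\mathcal T}$ is $L^2$ stable. For $v\in H_0^1(\Omega)$,
$$
\sum_{T\in\mathcal T}\big(\|\nabla(v-J_{\mathcal T}v)\|_T^2+h_T^{-2}\|v-J_{\mathcal T}v\|_T^2\big)\lesssim\sum_{T\in\mathcal T}\|\nabla v-\Pi_T^0\nabla v\|_T^2. \tag{2.4}
$$

### 2.3. Solver of optimal complexity

**Assumption 2.1 (cost model).** Real arithmetic, comparisons, integer parts and elementary functions have unit cost. For simplices $S,T$ and polynomials $\pi$ of bounded degree, so do $\|f\|_T$, $\int_Tf\pi$ and the *pair integrals*
$$
\int_S\int_T\rho\Big(\frac{y-x}{\delta}\Big)\pi(x,y)\,dy\,dx. \tag{2.5}
$$

By Proposition 4.1, the assumption on (2.5) holds for all the kernels listed above when $d=2,3$.

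The solver alternates coarsening with a fixed number of steps
$$
U\longmapsto U+\omega\big(G\tilde r+\delta^2\mathbf 1_{\Omega_S}\tilde r\big).
$$
Here $\tilde r$ is a compressed residual, $G$ is a local solver, and $\Omega_S$ is the region where the mesh size is $O(\delta)$. The operator in parentheses is an adaptive version of the preconditioner of [1].

**Theorem 2.2 (optimal complexity, uniformly in the horizon).** *Assume (2.1), (2.2) and Assumption 2.1. Fix $p\ge1$ and $0<s<s_*$. There is an algorithm which, for every $0<\delta\le\operatorname{diam}\Omega$, $f\in L^2(\Omega)$ and $0<\varepsilon\le\|f\|$, computes a mesh $\mathcal T$ and $U\in X^p(\mathcal T)$ with*
$$
\|u-U\|_a\le\varepsilon,\qquad \#\mathcal T\le CN_u(c\varepsilon).
$$
*It uses at most $CW(c\varepsilon)$ operations, where*
$$
W(\varepsilon)=\sup_{\varepsilon\le t\le\|f\|}(t/\varepsilon)^{1/s}N(t). \tag{2.6}
$$
*In particular, if $N(t)\le(L/t)^{1/r}$ for $0<t\le\|f\|$ and some $0<r\le s$, the work is at most $C(L/(c\varepsilon))^{1/r}$. The constants $c,C$ depend only on $\Omega,\mathcal T_0,\rho,p,s$. The algorithm uses neither $r$ nor $L$.*

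The next theorem bounds the work in terms of the load alone, and shows that $s_*$ belongs to the equation itself.

**Theorem 2.3 (the critical rate).** *Fix $\delta$ and $p\ge1$. Constants may depend on $\delta$.*

*(i) Assume (2.1) and (2.2). Let $0<r<s_*$ and $r\le(p+1)/d$. If $\|f\|\le1$ and $N_f(t)\le Lt^{-1/r}$ for $0<t\le1$, then*
$$
N_u(t)\le C(L,r)\,t^{-1/r},\qquad 0<t\le1. \tag{2.7}
$$
*Under Assumption 2.1, the algorithm with $s\ge r$ therefore takes $O(\varepsilon^{-1/r})$ operations.*

*(ii) Let $m=1$, let $\rho$ be constant on $B_1$, and suppose that $\Omega$ contains a ball of radius $2\delta$. For every small $\varepsilon$ there is a load with*
$$
\|f\|=1,\qquad N_f(0)\lesssim\log(1/\varepsilon),\qquad N_u(\varepsilon)\gtrsim\varepsilon^{-1/s_*}.
$$
*Consequently, (2.7) fails for every $r>s_*$, whatever $p$ is.*

For $f\in H^2(\Omega)$ and $p=1$, uniform meshes give $N_f(t)\lesssim t^{-d/2}$. Since $2/d<s_*$, part (i) yields the work bound $O(\varepsilon^{-d/2})$.

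From now on we fix $\sigma\in(s,s_*)$, then $\kappa\in(0,1)$ and an auxiliary degree $q\ge p$ such that
$$
\frac{d+1-\kappa}{2(d-1+d\kappa)}\ge\sigma,\qquad \kappa(q+1)\ge3d. \tag{2.8}
$$

## 3. Continuous estimates

We begin with the energy equivalence of [1], in the form needed for systems.

**Lemma 3.1.** *For $g,r\in L^2(\Omega)$,*
$$
\|g\|_a^2\simeq\inf_{v\in H_0^1(\Omega)}\big(\|\nabla v\|^2+\delta^{-2}\|g-v\|^2\big),\qquad
\|r\|_*\simeq\|r\|_{H^{-1}(\Omega)}+\delta\|r\|. \tag{3.1}
$$
*Moreover, for $U\in X^q(\mathcal T)$,*
$$
\|\nabla J_{\mathcal C}g\|+\delta^{-1}\|g-J_{\mathcal C}g\|\lesssim\|g\|_a,\qquad
\sum_{T\in\mathcal T\text{ coarse}}\|\nabla U\|_T^2\lesssim\|U\|_a^2. \tag{3.2}
$$

*Proof.* By (2.1), the matrix $\Psi(\xi)=2\int\rho(z)(1-\cos\xi\cdot z)\,dz$ is positive definite for $\xi\ne0$. It tends to $\mu$ at infinity. Near zero it equals $\int\rho(z)(\xi\cdot z)^2dz+O(|\xi|^4)$, and the leading term is positive definite for $\xi\neq0$. Hence $\Psi(\xi)\simeq|\xi|^2(1+|\xi|^2)^{-1}I$.

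By Plancherel's identity, the first equivalence in (3.1) holds with the infimum over $H^1(\mathbb R^d)$ and norms on $\mathbb R^d$. For small $\delta$, [1, Lemma 3.2] states that this infimum and the one over $H_0^1(\Omega)$ are equivalent, with a constant depending only on $\Omega$. Over the remaining range of $\delta$, both change by bounded factors. The second equivalence follows by duality.

For (3.2), write $g=v+w$ with $\|\nabla v\|+\delta^{-1}\|w\|\lesssim\|g\|_a$. Apply (2.4) to $v$, and $L^2$ stability and an inverse estimate to $w$. If $g=U$ and $T$ is coarse, then $U|_T$ is affine, so
$$
\|\nabla U\|_T\lesssim h_T^{-1}\|U-\Pi^0_Tv\|_T\lesssim\|\nabla v\|_T+\delta^{-1}\|w\|_T.\qquad\square
$$

In particular, $\|u\|_a\le C_0\|f\|$. If $\bar f|_T=\Pi_T^pf$ on a mesh $\mathcal T$, then (3.1) and the Poincaré inequality give
$$
\|f-\bar f\|_*\lesssim\operatorname{osc}(\mathcal T). \tag{3.3}
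$$

In the rest of this section we rescale so that $\delta=1$. The arguments use only shape regularity, so the constants do not depend on the size of the rescaled domain. Fine simplices now have size at most $1/4$.

As in [5], we separate the two singularities of the kernel. Let $\chi$ be smooth and radial, equal to one on $B_{3/4}$ and supported in $B_1$. Write $K=K^{\rm in}+K^{\rm out}$, with kernels $\chi\rho$ and $(1-\chi)\rho$. For a fine size $h$, let $P_h$ be the $L^2$ projection onto discontinuous polynomials of degree $q$ on the generation of that size.

**Lemma 3.2.** *In operator norm on $L^2(\Omega)$,*
$$
\|(I-P_h)K^{\rm out}\|\lesssim h^{(d+1)/2},\qquad \|(I-P_h)K\|=\|K(I-P_h)\|\lesssim h^{d/2}. \tag{3.4}
$$
*For every fine simplex $S$,*
$$
\|(I-\Pi_S^q)K^{\rm in}w\|_{L^\infty(S)}\lesssim h_S^{d/2}\|w\|_\infty. \tag{3.5}
$$

*Proof.* The Fourier transform of a smooth density on the sphere is $O(|\xi|^{-(d-1)/2})$ [18, Chapter VIII]. By repeated use of the divergence theorem, that of a smooth function times $\mathbf 1_{B_1}$ is $O(|\xi|^{-(d+1)/2})$. Thus $K^{\rm out}$ maps $L^2$ boundedly into $H^{(d+1)/2}(\mathbb R^d)$, which gives the first bound.

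Cutting smoothly at $|z|\simeq h$ and using (2.2), we write $\chi\rho=\rho'+\rho''$ with
$$
\|\rho'\|_{L^1}\lesssim h^{d/2},\qquad \|\nabla^{q+1}\rho''\|_{L^1}\lesssim h^{d/2-q-1}.
$$
Young's inequality and polynomial approximation give (3.5) and $\|(I-P_h)K^{\rm in}\|\lesssim h^{d/2}$. Finally, $K$ is self-adjoint. $\square$

We next locate the singularities of the image of one element. For a simplex $T$, set
$$
D_T(x)=\min_F\big|\operatorname{dist}(x,\operatorname{aff}F)-1\big|,
$$
where $F$ runs over the faces of $T$ of dimensions $0,\dots,d$. This function is $1$-Lipschitz. It is essential that the following constants do not depend on $h_T$.

**Lemma 3.3.** *Let $T$ be fine and $w=\pi\mathbf 1_T$ with $\pi\in\mathbb P_q$. For every $k\ge0$, wherever the right-hand sides are finite,*
$$
|\nabla^kK^{\rm in}w(x)|\lesssim\operatorname{dist}(x,\partial T)^{-k}\|w\|_\infty,\qquad
|\nabla^kK^{\rm out}w(x)|\lesssim D_T(x)^{-k}\|w\|_\infty. \tag{3.6}
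$$

*Proof.* Let $\|w\|_\infty=1$ and $h=h_T$. We may assume $\operatorname{dist}(x,T)\le2$.

Put $D=\operatorname{dist}(x,\partial T)$, and split $w$ by a smooth cutoff that is supported in $B_D(x)$ and equals one on $B_{D/2}(x)$. The inner part vanishes unless $x\in T$. In that case $D\le h$, and its $k$th derivatives are $O(D^{-k})$. For the outer part we differentiate the kernel and use (2.2). This proves the first bound.

For the second bound, first fix $x$. For a face $F$ of dimension $n$, let $x_F$ be the orthogonal projection of $x$ onto $\operatorname{aff}F$, and put $t_F=|x-x_F|^2$. For smooth $b$, define
$$
I_F[b](t)=h^{-n}\int_{F\cap\{|y-x|^2<t\}}b\,d\mathcal H^n,\qquad
|b|_k=\max_{i\le k}h^i\|\nabla^ib\|_{L^\infty(T)}.
$$
Let $\Delta(t)=\min_F|t-t_F|$. We claim that, where $\Delta(t)>0$,
$$
|\partial_t^kI_F[b](t)|\lesssim\Delta(t)^{-k}|b|_k. \tag{3.7}
$$

On $F$ we have $|y-x|^2=t_F+|y-x_F|^2$. For $n\ge1$, the divergence theorem for the field $(y-x_F)b$ therefore gives, as distributions in $t$,
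$$
2(t-t_F)\,\partial_tI_F[b]=I_F\big[\operatorname{div}_F((y-x_F)b)\big]-\sum_{F'}\frac{d_{F'}}{h}\,I_{F'}[b]. \tag{3.8}
$$
Here $F'$ runs over the facets of $F$, and $d_{F'}$ is the outward normal component of $y-x_F$, which is constant on $F'$. For a vertex, $I_F[b]$ is locally constant away from $t_F$. It follows from (3.8) that all $I_F[b]$ are smooth where $\Delta>0$.

We prove (3.7) by induction on $k$. The case $k=0$ is clear. Let $k\ge1$. If $F$ misses the sphere $|y-x|^2=t$, then $I_F[b]$ is constant near $t$. Otherwise $n\ge1$, $R=(t-t_F)^{1/2}>0$, and $\big||y-x_F|-R\big|\le h$ on $T$. Hence
$$
|d_{F'}|/h\le1+R/h,\qquad |\operatorname{div}_F((y-x_F)b)|_{k-1}\lesssim(1+R/h)|b|_k.
$$
Differentiating (3.8) $k-1$ times and using the induction hypothesis, we obtain
$$
|\partial_t^kI_F[b]|\lesssim\Big(\frac1{R^2}+\frac1{Rh}\Big)\Delta^{1-k}|b|_k.
$$
We have $\Delta\le R^2$. Comparison with a vertex of $F$ gives $\Delta\le h(2R+h)$. Using the first inequality when $R\le h$ and the second when $R\ge h$, we get $\Delta\le3Rh$. This proves (3.7).

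Now let $x$ vary, and set $I[b](x,t)=\int_{T\cap\{|y-x|^2<t\}}b(x,y)\,dy$. As distributions in $(x,t)$,
$$
\partial_{x_i}I[b]=I[\partial_{x_i}b]+\partial_tI[2(y_i-x_i)b].
$$
So every derivative of order $k$ is a finite sum of terms $\partial_t^iI[b']$ with $i\le k$. By (3.7) these are locally bounded where $\Delta>0$, and $I[b]$ is smooth there.

We have $K^{\rm out}w=I[b](\cdot,1)$ with $b=2\tilde\rho(y-x)\pi(y)$, where $\tilde\rho$ is a smooth extension of $(1-\chi)\rho|_{B_1}$. All resulting amplitudes satisfy $|b'(x,\cdot)|_k\lesssim1$. Finally, $D_T(x)\le\Delta(1)\le1$, so (3.7) gives (3.6). $\square$

For $w\in L^2(\Omega)$, write $w=\sum_hw_h$ with $w_h=(P_h-P_{h'})w$. Here $h'$ is the preceding size, and $P_{h'}=0$ when $h$ is the cell size. The range of $P_h-P_{h'}$ has an orthonormal basis whose members are supported on one cell or on two sibling simplices of size $h$. Together these form a multiwavelet basis, as in [19]. A piecewise polynomial on $n$ simplices that partition a cell has $O(n)$ nonzero coefficients, and one pass through the tree computes them.

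**Theorem 3.4 (compression).** *For every $0<\alpha\le1$ there is a linear operator $K_\alpha$ on $L^2(\Omega)$ with $\|K-K_\alpha\|\le\alpha$ and the following property. For each basis function $\psi$, the function $K_\alpha\psi$ is supported on $O(1)$ cells, is piecewise of degree $q$ on a subdivision of them into $O(\alpha^{-1/\sigma})$ simplices, and is computed with $O(\alpha^{-1/\sigma})$ operations and pair integrals.*

*Proof.* Let $\eta$ be a fine size and $\theta=\eta^\kappa$, with $\eta$ so small that $\theta\le1/2$ and $\eta/\theta\le1/4$. For a fine simplex $T$, start from the cells within distance one of $T$. Bisect a simplex $S$, with barycenter $x_S$, as long as
$$
\text{(a) }\ h_S>\max\{\eta,\ \theta D_T(x_S)\}\qquad\text{or}\qquad
\text{(b) }\ h_S>\max\{\eta h_T,\ \theta\operatorname{dist}(x_S,\partial T)\}.
$$
Let $\mathcal G_T$ be the resulting subdivision, and let $P^T$ be the projection onto piecewise polynomials of degree $q$ on it. Grading toward a singular support is in the spirit of the second compression in [13]. With $w_T=w_{h_T}\mathbf 1_T$, define
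$$
\tilde Kw=\sum_{T\text{ fine},\ h_T\ge\eta^2}P^TKw_T.
$$

*Cost.* Within distance two of $T$, the set $\{D_T\le t\}$ has measure $O(t)$. Hence $O(\theta^{-1}h^{1-d})$ simplices of size $h>\eta$ satisfy (a). The $t$-neighborhood of $\partial T$ has measure $O(th_T^{d-1}+t^d)$. Hence $O(\theta^{-1}(h_T/h)^{d-1}+\theta^{-d})$ simplices of size $h>\eta h_T\ge\eta^3$ satisfy (b). Summing over $h$ gives
$$
\#\mathcal G_T\lesssim\theta^{-d}\eta^{1-d}=\eta^{-(d-1+d\kappa)}. \tag{3.9}
$$
Each simplex needs $O(1)$ pair integrals, and a basis function has at most two nonzero pieces $w_T$.

*Local errors.* Let $S\in\mathcal G_T$. We first compare $P^TK^{\rm out}w_T$ with $P_\eta K^{\rm out}w_T$ on $S$.

- If $h_S>\eta$, then $h_S\le\theta D_T(x_S)$. By (3.6) and Taylor's theorem, both functions are within $C\theta^{q+1}\|w_T\|_\infty$ of $K^{\rm out}w_T$.
- If $h_S=\eta$, they coincide.
- If $h_S<\eta$, the ancestor of $S$ of size $\eta$ was bisected by rule (b). All its points are then within $3/4$ of all points of $T$. So $K^{\rm out}w_T$ vanishes on it, and both functions are zero.

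Next consider $(I-P^T)K^{\rm in}w_T$. If $h_S\le\theta\operatorname{dist}(x_S,\partial T)$, it is bounded on $S$ by $C\theta^{q+1}\|w_T\|_\infty$, again by (3.6). The remaining simplices have $h_S\le\eta h_T$ and lie within $2\eta h_T/\theta$ of $\partial T$. Their union has measure $O(\eta h_T^d/\theta)$, and (3.5) applies there.

Since $\|w_T\|_\infty\simeq h_T^{-d/2}\|w_T\|$, we conclude that
$$
P^TKw_T=K^{\rm in}w_T+P_\eta K^{\rm out}w_T+E_T+E_T',
$$
$$
\|E_T\|\lesssim\theta^{q+1}h_T^{-d/2}\|w_T\|,\qquad
\|E_T'\|\lesssim\theta^{-1/2}\eta^{(d+1)/2}h_T^{d/2}\|w_T\|.
$$
Here $E_T$ is supported within distance two of $T$, and $E_T'$ within distance $h_T$.

*Summation.* For simplices of one size $h$, the supports of the $E_T$ overlap $O(h^{-d})$ times, and those of the $E_T'$ overlap $O(1)$ times. By (2.8),
$$
\Big\|\sum_T(E_T+E_T')\Big\|\lesssim\sum_{h\ge\eta^2}\big(\theta^{q+1}h^{-d}+\theta^{-1/2}\eta^{(d+1)/2}h^{d/2}\big)\|w_h\|\lesssim\eta^{(d+1-\kappa)/2}\|w\|.
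$$
Let $h_*\simeq\eta^2$ be the smallest retained size. The remaining part of $K-\tilde K$ is
$$
K(I-P_{h_*})+(I-P_\eta)K^{\rm out}P_{h_*},
$$
which has norm $O(\eta^{(d+1)/2})$ by (3.4). Thus $\|K-\tilde K\|\le C\eta^{(d+1-\kappa)/2}$. Take the largest admissible $\eta$ for which this bound is at most $\alpha$, and set $K_\alpha=\tilde K$. The cost bound follows from (2.8) and (3.9). $\square$

## 4. Discrete approximation

### 4.1. Exact pair integrals

The pair-cell assembly of [1] is exact after the ball has been replaced by a polytope. Our compression uses the curvature of the ball, so we integrate over the ball itself.

**Proposition 4.1.** *Let $d\in\{2,3\}$. Suppose that on $B_1$ each entry of $\rho$ is a finite sum of terms $P(z)|z|^{-k}$, where $P$ is a homogeneous polynomial, $k$ is zero or odd, and $\deg P-k>-d$. Then (2.5) is evaluated exactly by $O(1)$ arithmetic operations, comparisons, square roots, logarithms and arctangents.*

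*Proof.* Scale to $\delta=1$. The integral equals $\int\rho(z)g(z)\,dz$, where $g(z)=\int_{S\cap(T-z)}\pi(x,x+z)\,dx$. The inequalities defining $S\cap(T-z)$ have fixed normals and offsets affine in $z$. On each region of an arrangement of $O(1)$ hyperplanes, this polytope therefore has a fixed combinatorial type and vertices affine in $z$. Triangulating it gives $g$ there as an explicit polynomial.

It remains to integrate $P|z|^{-k}\mathbf 1_{B_1}$ over a polytope with $O(1)$ faces, where $P$ is homogeneous of degree $j$ and $\lambda=d+j-k>0$. This function is the divergence of $\lambda^{-1}zP(z)\gamma(|z|^2)$, where
$$
\gamma(t)=t^{-k/2}\quad(t\le1),\qquad \gamma(t)=t^{-(d+j)/2}\quad(t\ge1).
$$
We thus need the integrals of $P\gamma$ over facets whose planes have distance $b>0$ from the origin. For $d=2$ these are integrals over segments.

For $d=3$, use coordinates $y$ in the facet with $|z|^2=b^2+|y|^2$. Subtracting the angular mean, write $P=P_0(|y|^2)+y^\perp\cdot\nabla P_1$ with polynomials $P_0,P_1$ and $\deg P_0\le j/2$. Then
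$$
P\gamma=\operatorname{div}_y\Big(y^\perp P_1\gamma+\frac{y\,\Gamma(|y|^2)}{2|y|^2}\Big),\qquad
\Gamma(t)=\int_0^tP_0(t')\gamma(b^2+t')\,dt'.
$$
Expand the last integrand in powers of $b^2+t'$. The power $-1$ does not occur, by the conditions on $k$ and $\deg P_0$. Hence $\Gamma$ is piecewise a Laurent polynomial in $(b^2+t)^{1/2}$.

In both dimensions we arrive at integrals over segments of rational functions of $t$ and one root $(c^2+t^2)^{1/2}$. Their denominators are products of explicitly known quadratics, so they have explicit elementary primitives. $\square$

### 4.2. Residual estimates

Theorem 3.4 cannot be applied directly on elements much larger than $\delta$, because they contain too many cells. We treat these elements separately.

Fix a large constant $M$, and call $T\in\mathcal T$ *large* if $h_T\ge M\delta$. Let $\Omega_L$ be the union of the large elements. Its complement $\Omega_S$ is a union of $O(\#\mathcal T)$ cells. Let $\mathcal N$, $\mathcal F$ and $\mathcal F_\partial$ be the sets of elements, interior facets and boundary facets that touch a large element. Write $h_F$ for the size of an element containing $F$.

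Neighboring elements have comparable sizes, so for large $M$ all elements of $\mathcal N$ are coarse. At a point $x$ of a large element $T$, the hat function of some vertex of $T$ is at least $1/(d+1)$. Its Lipschitz constant on $\overline\Omega$ is $O(h_T^{-1})$. Hence, for large $M$, every element or facet meeting $B_{2\delta}(x)$ contains that vertex.

Let $U\in X^q(\mathcal T)$. For $F\in\mathcal F\cup\mathcal F_\partial$, let $j_F$ be the modulus of the jump of $\nabla U$ across $F$, with $U=0$ outside $\Omega$. For $x\in\Omega_L$, set
$$
j(x)=\max\{j_F:F\cap B_{2\delta}(x)\ne\emptyset\},\qquad\max\emptyset=0.
$$
Let $x$ be interior to a large element $T$, and let $U_T$ be the affine extension of $U|_T$. On $B_{2\delta}(x)$ the function $U$ is continuous and piecewise affine, and almost every segment in this ball crosses $O(1)$ facets. Consequently, on $B_{2\delta}(x)$,
$$
|U-U_T|\lesssim\delta j(x),\qquad\text{and}\qquad |U|\lesssim\delta j(x)\ \text{ if the ball meets }\partial\Omega. \tag{4.1}
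$$
In particular, $|AU(x)|\lesssim\delta^{-1}j(x)$.

With $\bar f$ as in (3.3), put $\bar r=\bar f-AU$ and
$$
\mathcal E^2=\sum_{T\in\mathcal N}h_T^2\|\bar f\|_T^2+\sum_{F\in\mathcal F}h_F^dj_F^2,\qquad
\mathcal Z^2=\sum_{F\in\mathcal F_\partial}\delta h_F^{d-1}j_F^2.
$$
On each large $T$, the function $j$ is supported within $2\delta$ of $\partial T$. Therefore
$$
\|j\|_{\Omega_L}+\delta\|\bar r\|_{\Omega_L}\lesssim\mathcal E+\mathcal Z. \tag{4.2}
$$
Let $\mathcal T^+$ be the completion of the partition obtained from $\mathcal T$ by $\nu$ rounds of uniform bisection.

**Lemma 4.2.** *For sufficiently large fixed $M$ and $\nu$,*
$$
\mathcal Z+\|j\|_{\Omega_L}\lesssim\|\bar r\|_*\lesssim\|\bar r\|_{S(\mathcal T^+)'}+\delta\|\bar r\|_{\Omega_S}+\mathcal Z. \tag{4.3}
$$

*Proof.* Using discrete bubble functions, as in [20], we first show
$$
\mathcal E\lesssim\|\bar r\|_{S(\mathcal T^+)'}. \tag{4.4}
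$$
About the barycenters, choose balls $B^T$ and $B^F$ with radii comparable to $h_T$ and $h_F$, such that $3B^T\subset T$ and $3B^F$ meets no facet other than $F$. For large $M$ their radii exceed $\delta$. Let $\chi_T,\chi_F$ be the cone functions of height one on these balls, and let $I^+$ be nodal interpolation on $\mathcal T^+$.

For large $\nu$, the function $\varphi_T=I^+(\chi_T\bar f)$ is supported in $2B^T$, where $AU=0$. It differs from $\chi_T\bar f$ by $O(2^{-\nu/d}\|\bar f\|_{L^\infty(T)})$. Hence, for large $\nu$,
$$
(\bar r,\varphi_T)\gtrsim\|\bar f\|_T^2,\qquad\|\nabla\varphi_T\|\lesssim h_T^{-1}\|\bar f\|_T.
$$
Testing with $\sum_{\mathcal N}h_T^2\varphi_T$ bounds the first sum in $\mathcal E^2$.

On $3B^F$, the function $U$ is affine plus $t_+b_F$. Here $t$ is the signed distance to the plane of $F$ in the direction of its normal $n$, and $|b_F|=j_F$. Thus, on $2B^F\cap\Omega$,
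$$
AU=-\delta^{-1}\Phi(t/\delta)b_F,\qquad\Phi(t)=2\int\rho(z)(z\cdot n-|t|)_+\,dz\succeq0. \tag{4.5}
$$
By (2.1) and compactness, there is $c>0$ with $\Phi(t)\succeq cI$ for $|t|\le c$ and all $n$. So the function $\varphi=-\sum_{\mathcal F}h_F(I^+\chi_F)b_F$ satisfies
$$
\|\nabla\varphi\|^2+\sum_{T\in\mathcal N}h_T^{-2}\|\varphi\|_T^2\lesssim\sum_{F\in\mathcal F}h_F^dj_F^2\lesssim(AU,\varphi)=(\bar f,\varphi)-(\bar r,\varphi).
$$
This bounds the second sum and proves (4.4).

If $F\in\mathcal F_\partial$ is a facet of $T$, then (4.5) gives
$$
\delta h_F^{d-1}j_F^2\lesssim\delta^2\|AU\|_T^2\lesssim\delta^2\|\bar r\|_T^2+h_T^2\|\bar f\|_T^2.
$$
With (3.1), (4.2) and (4.4), this proves the first inequality in (4.3).

For the second, take $\varphi\in H_0^1(\Omega)$ with $\|\nabla\varphi\|=1$, and put $\psi=\varphi-J_{\mathcal T}\varphi$. Then $|(\bar r,J_{\mathcal T}\varphi)|\lesssim\|\bar r\|_{S(\mathcal T^+)'}$. On $\Omega_S$ and on the $2\delta$-neighborhood of $\partial\Omega$, the $L^2$ norm of $\psi$ is $O(\delta)$, by (2.4) and Hardy's inequality. These regions contribute $O(\delta\|\bar r\|)$ to $(\bar r,\psi)$.

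On the rest of a large element $T$, only interior facets enter $j$, and $AU$ is supported in the strip $T^\delta=\{x\in T:\operatorname{dist}(x,\partial T)<2\delta\}$. Integrating the trace inequality across this strip gives
$$
\delta^{-1}\|\psi\|_{L^1(T^\delta)}\lesssim h_T^{d/2}\big(h_T^{-1}\|\psi\|_T+\|\nabla\psi\|_T\big).
$$
By (2.4) and $|AU|\lesssim\delta^{-1}j$, the remaining contributions of $\bar f$ and $AU$ are $O(\mathcal E)$. Hence
$$
\|\bar r\|_{H^{-1}}\lesssim\|\bar r\|_{S(\mathcal T^+)'}+\mathcal E+\delta\|\bar r\|.
$$
Now apply (3.1), (4.2) and (4.4). $\square$

For $t>0$, call $(\mathcal T^\circ,U^\circ)$ a *$t$-pair* if $U^\circ\in X^p(\mathcal T^\circ)$, $\|u-U^\circ\|_a\le t$ and $\operatorname{osc}(\mathcal T^\circ)\le t$. By (T1), there is one with $O(N(t))$ elements. It remains a $t$-pair when the mesh is refined. By (3.3) and (4.3), the quantities belonging to any $t$-pair satisfy
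$$
\mathcal Z^\circ+\|j^\circ\|_{\Omega_L^\circ}\lesssim t. \tag{4.6}
$$

### 4.3. Fast evaluation of the residual

The factor $\delta^{-2}$ in (2.3) amplifies the compression error. We compensate by subtracting an affine function near each cell.

For a cell $Q$, let $\widehat Q$ be the union of the cells within distance $\delta$ of $Q$. Let $\pi_Qg$ be the affine extension of $\Pi_Q^1g$ if $\operatorname{dist}(Q,\partial\Omega)>\delta$, and zero otherwise. Put
$$
w_Q(g)=\delta^{-1}(g-\pi_Qg)\mathbf 1_{\widehat Q}.
$$
Then
$$
\delta Ag=\mu w_Q(g)-Kw_Q(g)\quad\text{on }Q,\qquad\sum_{Q\in\mathcal C}\|w_Q(g)\|^2\lesssim\|g\|_a^2. \tag{4.7}
$$
The identity holds because $A$ annihilates affine functions. For the inequality, split $g=v+w$ by (3.1) and use the bounded overlap of the sets $\widehat Q$. For $w$, use $L^2$ stability. For $v$, use the Poincaré inequality on a ball of radius $2\delta$ containing $\widehat Q$ if $\operatorname{dist}(Q,\partial\Omega)>\delta$, and Hardy's inequality for the remaining cells.

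The required neighbors are found in linear time. With each node $T$ of the bisection tree, we store the $O(1)$ simplices of its generation within distance $8h_T$. This list is obtained from the list of its parent.

**Lemma 4.3.** *Given $U\in X^q(\mathcal T)$ and $0<\tau\le\|f\|$, one can construct $\tilde r$ with $\|\tilde r-\bar r\|_*\lesssim\tau$. It equals $\bar r$ on $\Omega_L$, and on $\Omega_S$ it is an explicit piecewise polynomial of degree $q$ on fine simplices. If $\|u-U\|_a\le\Lambda\tau$, the work and the number of these simplices are at most $C(\Lambda)(\#\mathcal T+W(\tau))$.*

*Proof.* Let $\mathbf c$ collect the multiwavelet coefficients of the functions $w_Q(U)$, $Q\subset\Omega_S$, indexed by the cell and the basis function. It has $n\lesssim\#\mathcal T$ nonzero entries and is computed in $O(\#\mathcal T)$ operations.

Following [10], split $\mathbf c=\sum_{i=0}^I\mathbf c_i$ with $2^I\le n$. Here $\mathbf c_i$ contains the entries whose ranks, by decreasing modulus, lie in $[2^i,2^{i+1})$. Repeated linear-time selection does this in $O(n)$ operations. To the part of each $w_Q(U)$ represented by $\mathbf c_i$, apply $K_{\alpha_i}$ with
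$$
\alpha_i=\min\Big\{1,\ \frac{\tau}{2(I-i+1)^2\|\mathbf c_i\|_{\ell^2}}\Big\}.
$$
Restrict the results to $Q$ and add them, by merging their trees and then passing the polynomials down to the leaves. This gives $y_Q$ with
$$
\Big(\sum_{Q\subset\Omega_S}\|y_Q-Kw_Q(U)\|_Q^2\Big)^{1/2}\le\sum_i\alpha_i\|\mathbf c_i\|_{\ell^2}\le\tau.
$$
The exact means of $Kw_Q(U)$ over the cells $Q\subset\Omega_S$ require $O(\#\mathcal T)$ pair integrals in total. We correct each $y_Q$ to have the exact mean, which does not increase the error.

Set $\tilde r=\bar f-\delta^{-1}(\mu w_Q(U)-y_Q)$ on $Q$. By (4.7), $\delta\|\tilde r-\bar r\|\le\tau$, and $\tilde r-\bar r$ has mean zero on every cell. The Poincaré inequality and (3.1) give $\|\tilde r-\bar r\|_*\lesssim\tau$.

To bound the work, we show that $\mathbf c$ is compressible. Constants may now depend on $\Lambda$. Let $\tau\le t\le\|f\|$, and take a $t$-pair with $O(N(t))$ elements. By (4.7), the coefficient vectors of $U$ and $U^\circ$ differ by $O(t)$ in $\ell^2$. For $Q\subset\Omega_L^\circ$ and $x\in Q$ we have $\widehat Q\subset B_{2\delta}(x)$. So (4.1) and (4.6) give
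$$
\sum_{Q\subset\Omega_L^\circ}\|w_Q(U^\circ)\|^2\lesssim\|j^\circ\|_{\Omega_L^\circ}^2\lesssim t^2.
$$
The other cells carry at most $C'N(t)$ nonzero coefficients of $U^\circ$, with $C'\ge1$. Hence $\mathbf c$ is within $O(t)$ of a vector with at most $C'W(\tau)(\tau/t)^{1/s}$ nonzero entries. This also holds for $t>\|f\|$, since $\|\mathbf c\|_{\ell^2}\lesssim\|f\|$.

Put $\overline W=n+W(\tau)$ and choose $t=\tau(2C'\overline W/2^i)^s$. The approximating vector then has fewer than $2^i$ entries, so $\|\mathbf c_i\|_{\ell^2}\lesssim\tau(\overline W/2^i)^s$. By Theorem 3.4 and $s<\sigma$, the cost of the products is bounded by a multiple of
$$
\sum_{i=0}^I2^i\alpha_i^{-1/\sigma}\lesssim\overline W^{\,s/\sigma}\sum_{i=0}^I2^{i(1-s/\sigma)}(I-i+1)^{2/\sigma}\lesssim\overline W.\qquad\square
$$

### 4.4. Error reduction and coarsening

Given $U\in X^q(\mathcal T)$ and $0<\tau\le\|f\|$, the procedure **STEP** is as follows.

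1. Set $z_U(T)=\delta\,\mathcal H^{d-1}(\partial T\cap\partial\Omega)\,\big|\nabla U|_T\big|^2$ for coarse $T$, and $z_U(T)=0$ for fine $T$. Apply (T2), starting from $\mathcal T$, with $e(T)=\operatorname{osc}(T)^2+z_U(T)$ and tolerance $\tau$. Let $\mathcal T_1$ be the completion of the result.
2. On $\mathcal T_1$, form $\Omega_S$ and compute $\tilde r$ by Lemma 4.3.
3. Set $V=G_{\mathcal T_1^+}\tilde r+\delta^2\mathbf 1_{\Omega_S}\tilde r$ and $U'=U+\omega V$. Let $\mathcal T'$ be the completion of the overlay of $\mathcal T_1^+$ and the subdivision of $\Omega_S$ from step 2.

The function $e$ is subadditive, and $U'\in X^q(\mathcal T')$.

**Lemma 4.4.** *There are constants $\omega>0$, $0<\gamma<1$ and $C_1$ such that*
$$
\|u-U'\|_a\le\gamma\|u-U\|_a+C_1\tau.
$$
*If $\|u-U\|_a\le\Lambda\tau$, then the work and $\#\mathcal T'$ are at most $C(\Lambda)(\#\mathcal T+W(c_1\tau))$, with a fixed $c_1\in(0,1]$.*

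*Proof.* Step 1 ensures $\operatorname{osc}(\mathcal T_1)+\mathcal Z\lesssim\tau$. Hence $\|f-AU-\tilde r\|_*\lesssim\tau$. Put $R^2=(\tilde r,V)$. By (T3), (3.1) and (4.3),
$$
\|V\|_a\le C'R,\qquad\|u-U\|_a=\|f-AU\|_*\lesssim R+\tau.
$$
With $\omega=(C')^{-2}$, we obtain
$$
\begin{aligned}
\|u-U'\|_a^2&=\|u-U\|_a^2-2\omega(f-AU,V)+\omega^2\|V\|_a^2\\
&\le\|u-U\|_a^2-\tfrac12\omega R^2+C\tau^2\le\gamma^2\|u-U\|_a^2+C_1^2\tau^2.
\end{aligned}
$$

To bound $\#\mathcal T_1$, let $t=c_1\tau$. Take a $t$-pair whose mesh refines $\mathcal T$ and has $O(\#\mathcal T+N(t))$ elements. Apply $\ell$ rounds of uniform bisection to it, with $2^{\ell/d}\ge4M$, and call the result $\mathcal P$. Each coarse element of $\mathcal P$ lies in some $T\in\mathcal T^\circ$ with $\delta/h_T\le4\cdot2^{-\ell/d}$, and this $T$ is large. Therefore (4.6) and (3.2) give
$$
\begin{aligned}
e(\mathcal P)&\lesssim t^2+(\mathcal Z^\circ)^2+2^{-\ell/d}\sum_{T\in\mathcal T^\circ\text{ coarse}}\|\nabla(U-U^\circ)\|_T^2\\
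&\lesssim\big(c_1^2+2^{-\ell/d}(\Lambda+1)^2\big)\tau^2.
\end{aligned}
$$
Choose $c_1$ small, and then $\ell=\ell(\Lambda)$ large, so that $e(\mathcal P)\le c_0\tau^2$. By (T1) and (T2),
$$
\#\mathcal T_1\le C(\Lambda)(\#\mathcal T+N(c_1\tau)).
$$
By (3.2), $e(\mathcal T)\le C(\Lambda)\|f\|^2$. The logarithmic term in (T2) is therefore dominated by $W(\tau)\ge(\|f\|/\tau)^{1/s}$.

Step 2 is covered by Lemma 4.3. Step 3 needs the nodal moments of $\tilde r$ on $\mathcal T_1^+$. On $\Omega_S$ they follow from one pass through the overlay. Each element of $\mathcal T_1^+$ in $\Omega_L$ interacts with $O(1)$ elements of $\mathcal T_1$, so it needs $O(1)$ pair integrals. Now use (T1) and (T3). $\square$

We next construct the procedure **COARSEN**.

**Lemma 4.5.** *Given $\tau>0$ and $U\in X^q(\mathcal T)$ with $\|u-U\|_a\le\tau$, one can compute $U'\in X^p(\mathcal T')$ with*
$$
\|u-U'\|_a\le C_2\tau,\qquad\#\mathcal T'\lesssim N_u(\tau),
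$$
*where $C_2\ge1$. The work is $O(\#\mathcal T+N_u(\tau)+\log(2+\|f\|/\tau))$.*

*Proof.* For $g\in L^2(\Omega)$, put $v=J_{\mathcal C}g$ and $w=g-v$. Define
$$
e_g(T)=\begin{cases}\|\nabla v-\Pi_T^0\nabla v\|_T^2+\delta^{-2}\|w\|_T^2,&T\text{ coarse},\\[2pt]
\delta^{-2}\|w-\Pi_T^pw\|_T^2,&T\text{ fine}.\end{cases}
$$
This function is subadditive. For each partition $\mathcal P$, the map $g\mapsto e_g(\mathcal P)^{1/2}$ is a seminorm, bounded by $C\|g\|_a$ by (3.2).

Suppose that $g$ lies in $X^q$ of some mesh. Every cell touching a large element lies inside a coarse element, so
$$
v=g,\quad w=0\qquad\text{on large elements}. \tag{4.8}
$$
Let $U^\circ\in X^p(\mathcal T^\circ)$ realize $N_u(\tau)$. Split into cells the coarse elements of $\mathcal T^\circ$ that are not large. The resulting partition $\mathcal P$ has $O(N_u(\tau))$ elements. By (4.8), and because $J_{\mathcal C}U^\circ$ is affine on each cell, $e_{U^\circ}(\mathcal P)=0$. Hence $e_U(\mathcal P)\lesssim\tau^2$.

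Apply (T2) from $\mathcal T_0$ with $e_U$ and a sufficiently large fixed multiple of $\tau$ as tolerance. The completion $\mathcal T'$ satisfies $\#\mathcal T'\lesssim N_u(\tau)$ and $e_U(\mathcal T')\lesssim\tau^2$. With $v,w$ belonging to $g=U$, set
$$
U'=J_{\mathcal T'}v+\sum_{T\in\mathcal T'\text{ fine}}\mathbf 1_T\,\Pi_T^pw.
$$
Since $v$ is affine on fine simplices, (2.4) and (3.1) give $\|U-U'\|_a^2\lesssim e_U(\mathcal T')$.

By (4.8), $v$ and $w$ are piecewise polynomial on a partition with $O(\#\mathcal T)$ elements, and they are computed locally. Accumulating their moments and squared norms up the tree makes each value $e_U(T)$ and each local projection available at unit cost. Finally, $e_U(\mathcal T_0)\lesssim(\|f\|+\tau)^2$. $\square$

## 5. Proof of Theorem 2.2

We alternate error reduction and coarsening, as in [10, 11]. Set
$$
\tau_k=2^{-k}\|f\|,\qquad C_3=1+\frac{C_1}{1-\gamma},\qquad\Lambda_0=2\max\{C_0,\ C_2C_3\},
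$$
and fix $n_0$ with $\gamma^{n_0}\Lambda_0\le1$. Start from $U_0=0$ on $\mathcal T_0$. In stage $k=1,2,\dots$, apply STEP $n_0$ times with tolerance $\tau_k$. Then apply COARSEN with tolerance $C_3\tau_k$, and call the result $U_k$. Stop after the first stage with $C_2C_3\tau_k\le\varepsilon$.

We claim that $\|u-U_{k-1}\|_a\le\Lambda_0\tau_k$ at the start of stage $k$. This holds for $k=1$. If it holds for $k$, Lemma 4.4 bounds the error after $i$ steps by
$$
\Big(\gamma^i\Lambda_0+\frac{C_1}{1-\gamma}\Big)\tau_k.
$$
Thus every call to STEP has input error at most $(\Lambda_0+C_3)\tau_k$, and the input of COARSEN has error at most $C_3\tau_k$. By Lemma 4.5,
$$
\|u-U_k\|_a\le C_2C_3\tau_k\le\Lambda_0\tau_{k+1},
$$
and the mesh of $U_k$ has $O(N_u(\tau_k))$ elements. This proves the claim. In the last stage $\tau_k\ge\varepsilon/(2C_2C_3)$, which gives the stated error and mesh size.

Since $n_0$ is fixed, Lemmas 4.4 and 4.5 bound the work of stage $k$ by $CW(c_1\tau_k)$. By (2.6), $W(t/2)\ge2^{1/s}W(t)$. The sum over all stages is therefore bounded by a multiple of its last term, and hence by $CW(c\varepsilon)$.

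Finally, if $N(t)\le(L/t)^{1/r}$ with $r\le s$, then $(t/\varepsilon)^{1/s}N(t)\le(L/\varepsilon)^{1/r}$ for $t\ge\varepsilon$. This gives the last assertion. $\square$

## 6. Proof of Theorem 2.3

In this section $\delta$ is fixed, so the energy norm is equivalent to the $L^2$ norm.

### 6.1. Rates below the critical rate

Choose $s=r$, so that $r<\sigma$. Let $E_n^k(g)$ be the least $L^2$ error in approximating $g$ by discontinuous polynomials of degree $k$, on partitions obtained from $\mathcal C$ by fewer than $n$ bisections. Write $g\in\mathcal A_k^a$ if $\|g\|+\sup_{n\ge1}n^aE_n^k(g)<\infty$. By (T1), the hypothesis bounds $f$ in $\mathcal A_p^r$, and we must bound $u$ in $\mathcal A_p^r$. All inclusions below come with the corresponding estimates.

We use two observations. First, if $g\in\mathcal A_q^a$ with $a>0$, differences of best approximations give $g=\sum_{i\ge0}g_i$. Here $g_i$ is piecewise of degree $q$ on $O(2^i)$ fine simplices, and $\|g_i\|\lesssim2^{-ia}$. Second, for any series converging in $L^2$,
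$$
E_n^k(v_i)\lesssim2^{-ib}n^{-a}\ \text{ for all }i,n\text{ and some }b>0\quad\Longrightarrow\quad\sum_iv_i\in\mathcal A_k^a. \tag{6.1}
$$
To see this, use fewer than $\lceil n/(2(i+1)^2)\rceil$ bisections for $v_i$ and overlay the partitions.

Let $g\in\mathcal A_q^a$ with $0<a\le r$. Theorem 3.4 and (3.4) give, for $0\le\vartheta\le1$,
$$
E_n^q(Kg_i)\lesssim2^{-ia}\min\{(2^i/n)^\sigma,\ n^{-1/2}\}\le2^{-i(a-\vartheta\sigma)}\,n^{-\vartheta\sigma-(1-\vartheta)/2}.
$$
As $\vartheta$ increases to $a/\sigma$, the rate in $n$ tends to $a+(1-a/\sigma)/2$. With $\beta=(1-r/\sigma)/4>0$, (6.1) therefore gives
$$
g\in\mathcal A_q^a\quad\Longrightarrow\quad Kg\in\mathcal A_q^{a+\beta},\qquad0<a\le r. \tag{6.2}
$$
Now $u=\mu^{-1}(\delta^2f+Ku)$, and $Ku\in\mathcal A_q^{1/2}$ by (3.4). Finitely many applications of (6.2) yield $u\in\mathcal A_q^r$, and then $Ku\in\mathcal A_q^{r+\beta}$.

It remains to lower the degree. Decompose $Ku=\sum_ig_i$ as above, with $a=r+\beta$. Refine the partition of $g_i$ uniformly. Polynomial approximation and an inverse estimate give
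$$
E_n^p(g_i)\lesssim\|g_i\|\min\{1,\ (2^i/n)^{(p+1)/d}\}\lesssim2^{-i\beta}n^{-r}.
$$
By (6.1), $Ku\in\mathcal A_p^r$, and hence $u\in\mathcal A_p^r$. This proves (2.7). The work bound follows from Theorem 2.2.

### 6.2. Rates above the critical rate

Let $B_{2\delta}(x_0)\subset\Omega$. Take a simplex $T\ni x_0$ of small size $\eta$, and set $f=|T|^{-1/2}\mathbf 1_T$. By (T1), $N_f(0)\lesssim\log(1/\eta)$.

With $\bar K=\mu^{-1}K$ and $g=\delta^2\mu^{-1}f$, we have
$$
u=g+\bar Kg+\bar K^2u.
$$
Since $\bar Ku=(I-\bar K)^{-1}\bar Kg$ and $\|\bar Kg\|\lesssim\|g\|_{L^1}\simeq\eta^{d/2}$, we get $\|u\|_{L^1}\lesssim\eta^{d/2}$. Averaging over a ball maps $L^1$ to $L^\infty$, and $L^\infty$ to the Lipschitz functions. Hence $\bar K^2u$ has Lipschitz constant $O(\eta^{d/2})$.

The function $\bar Kg$ equals a constant comparable to $\eta^{d/2}$ on $B_{\delta-\eta}(x_0)$, and it vanishes outside $B_{\delta+\eta}(x_0)$. Let $B$ be a ball of radius $3\eta$ centered on $\partial B_\delta(x_0)$. It contains a ball of radius $\eta$ in each of these two regions. The $L^2$ norms of a polynomial of degree $p$ on those two balls are comparable. So the $L^2(B)$ distance of $\bar Kg$ from $\mathbb P_p$ is at least $c\eta^d$. The distance of $\bar K^2u$ from the constants is $O(\eta^{d+1})$, and $g=0$ on $B$. Thus, for small $\eta$,
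$$
\min_{\pi\in\mathbb P_p}\|u-\pi\|_B\gtrsim\eta^d. \tag{6.3}
$$

By (T1), facets have only finitely many normal directions. Choose a closed cap of $\partial B_\delta(x_0)$ whose normals avoid them, and choose $n\simeq\eta^{1-d}$ disjoint balls $B$ as above with centers in the cap.

Consider the generation of size $H\ge\eta$, with $H\le\delta$. Only $O(H^{1-d})$ of its simplices come within $3\eta$ of the sphere. By transversality, each of their facets meets $O((H/\eta)^{d-2})$ of the balls. In total, $O(n\eta/H)$ balls are met. Take $H/\eta$ to be a large constant. Then at least $n/2$ balls lie inside single simplices of size $H$, and each such simplex contains $O(1)$ of them.

A mesh with at most $c'n$ elements subdivides at most $c'n$ of these simplices. For small $c'$, at least $n/4$ balls therefore lie inside single elements. By (6.3), every function in $X^p$ of this mesh has error at least
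$$
cn^{1/2}\eta^d\simeq\eta^{(d+1)/2}.
$$
Choose $\eta\simeq\varepsilon^{2/(d+1)}$ so that this lower bound exceeds $\varepsilon$. Then $N_u(\varepsilon)\gtrsim\eta^{1-d}\simeq\varepsilon^{-1/s_*}$.

Finally, let $r>s_*$ and $\lambda=(\log(1/\varepsilon))^{-r}$. The load $\lambda f$ has oscillation $O(\lambda)$ on $\mathcal T_0$, and zero oscillation on a mesh with $O(\lambda^{-1/r})$ elements. So $N_{\lambda f}(t)\le Lt^{-1/r}$ for $0<t\le1$, with $L$ independent of $\varepsilon$. On the other hand, $N_{\lambda u}(\lambda\varepsilon)\gtrsim\varepsilon^{-1/s_*}$. This contradicts (2.7) as $\varepsilon\to0$. $\square$

## 7. Conclusions

For kernels satisfying (2.1)–(2.2), sharp truncation at a sphere does not prevent optimal complexity. Under Assumption 2.1, every approximation rate of the solution and load below $s_*=(d+1)/(2(d-1))$ is attained in terms of total work, uniformly in the horizon. For a fixed horizon and a sufficiently high degree, the rate of the load suffices. The constant kernel shows that this last statement cannot be extended beyond $s_*$.

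The results concern operation counts in exact arithmetic. We have not optimized the constants or the auxiliary degree $q$, and we report no numerical experiments. The endpoint $r=s_*$ remains open.

## References

[1] J. Lu, Y. Nie, H. Zhang and P. Zhang. A mesh- and horizon-robust preconditioner for finite element discretizations of volume-constrained nonlocal diffusion problems. arXiv:2609.24143, 2026.

[2] S. A. Silling. Reformulation of elasticity theory for discontinuities and long-range forces. *J. Mech. Phys. Solids* 48, 2000.

[3] Q. Du, M. Gunzburger, R. B. Lehoucq and K. Zhou. Analysis and approximation of nonlocal diffusion problems with volume constraints. *SIAM Rev.* 54, 2012.

[4] M. D'Elia, Q. Du, C. Glusa, M. Gunzburger, X. Tian and Z. Zhou. Numerical methods for nonlocal and fractional models. *Acta Numer.* 29, 2020; arXiv:2002.01401.

[5] X. Tian and B. Engquist. Fast algorithm for computing nonlocal operators with finite interaction distance. *Commun. Math. Sci.* 17, 2019.

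[6] Y. Li, J. Meng, Z. Guo and J. Zhang. Fast and scalable multi-GPU sliced FFT solvers for asymptotically compatible discretizations of 3D nonlocal diffusion problems. arXiv:2610.28372, 2026.

[7] Q. Du, L. Ju, L. Tian and K. Zhou. A posteriori error analysis of finite element method for linear nonlocal diffusion and peridynamic models. *Math. Comp.* 82, 2013.

[8] Q. Du, L. Tian and X. Zhao. A convergent adaptive finite element algorithm for nonlocal diffusion and peridynamic models. *SIAM J. Numer. Anal.* 51, 2013.

[9] M. Faustmann, P. Hilbert, A. Miraçi and D. Praetorius. Robust multigrid on adaptive meshes for the integral fractional Laplacian. arXiv:2611.06577, 2026.

[10] A. Cohen, W. Dahmen and R. DeVore. Adaptive wavelet methods for elliptic operator equations: convergence rates. *Math. Comp.* 70, 2001.

[11] P. Binev, W. Dahmen and R. DeVore. Adaptive finite element methods with convergence rates. *Numer. Math.* 97, 2004.

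[12] P. Binev and R. DeVore. Fast computation in adaptive tree approximation. *Numer. Math.* 97, 2004.

[13] W. Dahmen, H. Harbrecht and R. Schneider. Adaptive methods for boundary integral equations: complexity and convergence estimates. *Math. Comp.* 76, 2007.

[14] R. Stevenson. The completion of locally refined simplicial partitions created by bisection. *Math. Comp.* 77, 2008.

[15] L. Chen, R. H. Nochetto and J. Xu. Optimal multilevel methods for graded bisection grids. *Numer. Math.* 120, 2012.

[16] A. Veeser. Approximating gradients with continuous piecewise polynomial functions. *Found. Comput. Math.* 16, 2016.

[17] A. Ern and J.-L. Guermond. Finite element quasi-interpolation and best approximation. *ESAIM Math. Model. Numer. Anal.* 51, 2017.

[18] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[19] B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 1993.

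[20] P. Morin, R. H. Nochetto and K. G. Siebert. Data oscillation and convergence of adaptive FEM. *SIAM J. Numer. Anal.* 38, 2000.

[21] A. Seeger, C. D. Sogge and E. M. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 1991.
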